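\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}

\begin{document}

\title{On the Local Triangular Form of Prolonged $x$-Flat Systems With Two Inputs: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a control-affine two-input system with an $x$-flat output of differential difference $d$. Hartl, Gst\"ottner, and Sch\"oberl have shown that, locally around generic points, at most $d$ prolongations of each input make such a system static feedback equivalent to the general triangular form. This paper gives a short, self-contained proof that rests on the chain rule and the inverse function theorem. First, a single dimension count shows that the flat-output derivatives needed to parameterize the state are functions of the prolonged state. Next, we complete them by derivatives of one input and obtain the triangular coordinates explicitly. Finally, we show that the same coordinates work, again locally around generic points, for every flat output of a two-input system without redundant inputs, whether control-affine or not.
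\end{abstract}

\section{Introduction}\label{sec:intro}
The notion of differential flatness goes back to Fliess, L\'evine, Martin, and Rouchon \cite{FLMR95,FLMR99}, and underlies many methods for trajectory planning and tracking. Roughly, a system
\begin{equation}\label{eq:sys}
    \dot{x}=f(x,u)
\end{equation}
is flat if its state and input can be recovered from finitely many time derivatives of an output $y$ that obeys no differential equation. Such a $y$ is a \emph{flat output}. In this paper there are $n$ states $x=(x^1,\ldots,x^n)$ and two inputs $u=(u^1,u^2)$.

Practical tests for flatness are known only for special classes, among them driftless two-input systems \cite{MR94} and systems that can be linearized by very short prolongations \cite{NR17,GKS23}. A further source of sufficient conditions is the equivalence to triangular forms from which a flat output can be read off, see, e.g., \cite{BBZBK11,SPR15,GKS22}.

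Many of these forms are instances of the \emph{general triangular form} (GTF). It was proposed by Gst\"ottner, Kolar, and Sch\"oberl \cite{GKS24} for control-affine systems
\begin{equation}\label{eq:affine}
    \dot{x}=f(x)+g_1(x)u^1+g_2(x)u^2
\end{equation}
with an \emph{$x$-flat output}, i.e., a flat output $y=\varphi(x)$. A given $x$-flat output need not be compatible with the GTF. However, Hartl, Gst\"ottner, and Sch\"oberl \cite[Thm.~2]{HGS25} proved that, locally around generic points, it becomes so after at most $d$ prolongations of each input, where $d$ is its differential difference. Hartl's dissertation extends this prolongation theorem to flat outputs $\varphi(x,u)$ of \eqref{eq:sys}, with at most $n$ prolongations \cite[Sec.~7.6]{H26}.\footnote{We know this extension from its statement only. Our comparison of proofs refers to \cite{HGS25} and to the results used there.} A three-input counterpart of the GTF is studied in \cite{HGS26}.

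The proof in \cite{HGS25} has three layers. It starts from a structure theorem for the derivatives of the flat output after a suitable input transformation \cite[Thm.~3]{GKS20}. From this it deduces the integrability of a sequence of codistributions of the prolonged system. It then invokes the characterization of the GTF in \cite[Thm.~2]{GKS24}, which is proved by straightening out that sequence. We need none of these layers. Our contributions, all local and valid around generic points, are the following:
\begin{enumerate}
    \item We prove the prolongation theorem, with the same bound $d$ and all regularity conditions of the GTF, directly from the definition of flatness. The proof applies one elementary lemma twice: to the given system, and to the integrator chains formed by the flat output.
    \item We give the transformation by a formula. It leads to a GTF in which all equations except at most one are integrators.
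    \item We show that the formula and the bound $d$ remain valid for an arbitrary flat output of a two-input system \eqref{eq:sys} with $\operatorname{rank}(\partial_u f)=2$.
\end{enumerate}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:flat} recalls flatness and proves two short lemmas. The theorems are stated and compared with earlier work in Section~\ref{sec:tri}, and Section~\ref{sec:ex} applies them to two examples. Their proofs are given in the appendices.

\section{Notation and Terminology}\label{sec:notation}
We largely keep the notation of \cite{HGS25}. The $\alpha$-th time derivative of a function or tuple $h$ is $h_{[\alpha]}$, and $h_{[\alpha,\beta]}=(h_{[\alpha]},\ldots,h_{[\beta]})$, which is empty for $\beta<\alpha$. For a pair $y=(y^1,y^2)$ and a multi-index $R=(r_1,r_2)$, we put
\begin{equation*}
    y_{[R]}=(y^1_{[r_1]},y^2_{[r_2]}),\qquad
    y_{[0,R]}=(y^1_{[0,r_1]},y^2_{[0,r_2]}),
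\end{equation*}
as well as $\#R=r_1+r_2$ and $R\pm c=(r_1\pm c,r_2\pm c)$.

All functions are smooth and depend on finitely many of the coordinates $x,u,u_{[1]},\ldots$. Time differentiation is the derivation
\begin{equation*}
    \sum_{i}f^i(x,u)\,\partial_{x^i}
    +\sum_{j}\sum_{\alpha\geq0}u^j_{[\alpha+1]}\,\partial_{u^j_{[\alpha]}}.
\end{equation*}
Functions are \emph{independent} if their differentials are linearly independent. By the inverse function theorem, $N$ independent functions of $N$ variables are local coordinates.

The \emph{$p$-fold prolongation} of \eqref{eq:sys} is the system
\begin{equation}\label{eq:prol}
    \dot{x}=f(x,u),\qquad \dot{u}_{[0,p-1]}=u_{[1,p]},
\end{equation}
with state $(x,u_{[0,p-1]})$ and input $u_{[p]}$. It is control-affine whenever $p\geq1$. Two systems are \emph{static feedback equivalent} (SFE) if a local diffeomorphism of the form $z=\Phi_x(x)$, $v=\Phi_u(x,u)$ carries one into the other.

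As in \cite{GKS24,HGS25}, we work near a \emph{generic point}. This means that each of the finitely many partial derivatives and minors whose vanishing matters below is, near that point, either identically zero or nowhere zero. Such points form an open and dense set.

\section{Differential Flatness}\label{sec:flat}
\begin{defn}\label{def:flat}
A pair of functions $y=\varphi(x,u_{[0,\nu]})$ is a flat output of \eqref{eq:sys} if, locally,
\begin{equation}\label{eq:param}
    x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]})
\end{equation}
for smooth maps $F_x$ and $F_u$. Here $r_j$ is the highest order of a derivative of $y^j$ on which the right-hand sides actually depend.
\end{defn}
\smallskip

It is a standard fact that the time derivatives of a flat output are independent up to any order, see, e.g., \cite{KSS16}.\footnote{For completeness, here is the argument at generic points. Otherwise, on some open set, a differential $\D y^j_{[\beta]}$ would be a linear combination of the other differentials in $\D y_{[0,\beta]}$. By time differentiation, the same would hold for every order above $\beta$, so $\D y_{[0,\gamma]}$ would have rank at most $\gamma+\beta+1$. By \eqref{eq:param}, however, its span contains $\D u_{[0,\gamma-\#R]}$, which has rank $2(\gamma-\#R+1)$. This is impossible for large $\gamma$.} Hence $F_x$, $F_u$, and $R$ are unique. Moreover, functions of these derivatives can be differentiated in time, and tested for independence, on the Brunovsk\'y system
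\begin{equation}\label{eq:brun}
    \dot{y}_{[0,R-1]}=y_{[1,R]}
\end{equation}
with state $y_{[0,R-1]}$ and input $y_{[R]}$. Since $y_{[R]}$ is not an argument of $F_x$,\footnote{This is no restriction. If $x$ depended on $y^j_{[r_j]}$, then $\dot{x}=f(x,u)$ would depend on $y^j_{[r_j+1]}$.} the definition of $R$ gives
\begin{equation}\label{eq:top}
    \partial_{y^j_{[r_j]}}F_u\neq0,\qquad j=1,2.
\end{equation}
The \emph{differential difference} of $y$ is $d=\#R-n$. It is nonnegative, because $x$ consists of $n$ independent functions of the $\#R$ variables $y_{[0,R-1]}$.

Our basic tool is the familiar fact that a change of input extends to the derivatives of the input.
\smallskip
\begin{lem}\label{lem:exchange}
Let $\dot{\xi}=\phi(\xi,w)$ be any system with input $w=(w^1,w^2)$, and let $h$ be a function of $(\xi,w)$. For every $\alpha\geq0$, the derivative $h_{[\alpha]}$ is a function of $(\xi,w_{[0,\alpha]})$ with
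\begin{equation}\label{eq:lead}
    \partial_{w_{[\alpha]}}h_{[\alpha]}=\partial_w h.
\end{equation}
If $\partial_{w^2}h\neq0$, then $\xi$, $w^1_{[0,\alpha]}$, $h_{[0,\alpha]}$ are independent.
\end{lem}
\begin{IEEEproof}
If $h_{[\alpha]}$ is a function of $(\xi,w_{[0,\alpha]})$, then its time derivative is $(\partial_{w_{[\alpha]}}h_{[\alpha]})\,w_{[\alpha+1]}$ plus a function of $(\xi,w_{[0,\alpha]})$. The first claim follows by induction. Consequently, the Jacobian of $h_{[0,\alpha]}$ with respect to $w^2_{[0,\alpha]}$ is triangular with diagonal entries $\partial_{w^2}h$, which gives the second claim.
\end{IEEEproof}
\smallskip

We now apply Lemma~\ref{lem:exchange} to the given system and count dimensions. From here on,
\begin{equation*}
    x_e=(x,u_{[0,d-1]})
\end{equation*}
is the state of the $d$-fold prolongation.
\smallskip
\begin{lem}\label{lem:count}
If $y$ is an $x$-flat output of \eqref{eq:sys}, then, near a generic point, $r_1,r_2\geq1$ and all of $y_{[0,R-1]}$ are functions of $x_e$.
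\end{lem}
\begin{IEEEproof}
Fix $j$, and let $\rho_j\geq1$ be the least order for which $y^j_{[\rho_j]}$ is not a function of $x$ alone. Every function of $x$ is a function of $y_{[0,R-1]}$, whereas $y^j_{[r_j]}$ is not. Hence $\rho_j$ exists and $1\leq\rho_j\leq r_j$.

The function $h=y^j_{[\rho_j]}$ of $(x,u)$ depends on at least one input. By Lemma~\ref{lem:exchange}, with that input as $w^2$, the $n+r_j-\rho_j$ functions
\begin{equation*}
    x,\quad y^j_{[\rho_j,\,r_j-1]}
\end{equation*}
are independent. All of them are functions of the $n+d$ variables $y_{[0,R-1]}$, and therefore
\begin{equation}\label{eq:count}
    r_j-\rho_j\leq d.
\end{equation}
Thus each of $y^j_{[0,r_j-1]}$ is a function of $x$ or belongs to $h_{[0,d-1]}$. In either case it is a function of $x_e$.
\end{IEEEproof}

\section{Triangular Forms}\label{sec:tri}
A system with state $z=(z^1,\ldots,z^N)$ and input $v=(v^1,v^2)$ is in GTF \cite{GKS24,HGS25} if, for some $k_1,k_2\geq1$ with $k_1+k_2\leq N$, it reads
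\begin{equation}\label{eq:gtf}
\begin{aligned}
    \dot{z}^i&=z^{i+1},\qquad i<k_1+k_2,\ i\neq k_1,\\
    \dot{z}^{k_1}&=v^1,\\
    \dot{z}^l&=a^l(z^1,\ldots,z^{l+1})+b^l(z^1,\ldots,z^{l+1})\,v^1,\\
    \dot{z}^N&=v^2,
\end{aligned}
\end{equation}
where $l=k_1+k_2,\ldots,N-1$. Two regularity conditions are imposed:
\begin{itemize}
    \item For each $l$, at least one of $\partial_{z^{l+1}}a^l$ and $\partial_{z^{l+1}}b^l$ is nonzero.
    \item The coefficient $b^{k_1+k_2}$ is nonzero.
\end{itemize}
If $k_1+k_2=N$, the third line and both conditions are void, and \eqref{eq:gtf} is the Brunovsk\'y form. The first assertion of the following theorem is \cite[Thm.~2]{HGS25}.
\smallskip
\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:affine} has an $x$-flat output $y$ with differential difference $d$. Near a generic point, the $d$-fold prolongation is SFE to the GTF with $y=(z^1,z^{k_1+1})$.

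More precisely, use \eqref{eq:top} to number the inputs such that $F^2_u$ depends on $y^2_{[r_2]}$, and put $N=n+2d$. Then
\begin{equation}\label{eq:trafo}
    z=\bigl(y^1_{[0,r_1-1]},\,y^2_{[0,r_2-1]},\,u^2_{[0,d-1]}\bigr),\quad
    v=(\dot{z}^{r_1},\dot{z}^N)
\end{equation}
is such a transformation, with $(k_1,k_2)=R$. For $d=0$ it yields the Brunovsk\'y form. For $d\geq1$ and $s=\#R$ it yields
\begin{equation}\label{eq:normal}
\begin{aligned}
    \dot{z}^i&=z^{i+1},\qquad i\notin\{r_1,s,N\},\\
    \dot{z}^{r_1}&=v^1,\\
    \dot{z}^s&=a(z^1,\ldots,z^{s+1})+b(z^1,\ldots,z^{s+1})\,v^1,\\
    \dot{z}^N&=v^2,
\end{aligned}
\end{equation}
where $\partial_{z^{s+1}}(a+bv^1)\neq0$ and $b\neq0$.
\end{theorem}
\smallskip

The proof is in Appendix~\ref{app:main}. Its idea is to read $u^2=F^2_u(y_{[0,R]})$ as a change of the second input of the Brunovsk\'y system \eqref{eq:brun}. Attaching $d$ integrators to this new input produces $n+2d$ independent state variables. By Lemma~\ref{lem:count} they are functions of $x_e$, which also has $n+2d$ components, so they are coordinates.

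Neither control-affinity nor $x$-flatness is essential to this argument.
\smallskip
\begin{theorem}\label{thm:general}
Let \eqref{eq:sys} be a two-input system with $\operatorname{rank}(\partial_uf)=2$, and let $y=\varphi(x,u_{[0,\nu]})$ be any flat output, with differential difference $d$. Then all conclusions of Theorem~\ref{thm:main} hold near a generic point.
\end{theorem}
\smallskip

This is proved in Appendix~\ref{app:general}. For $x$-flat systems of this kind that are not control-affine, it gives the bound $d$ in place of the bound $d+1$ in \cite[Rem.~1]{HGS25}.
\smallskip
\begin{rem}
Theorem~\ref{thm:main} prolongs the inputs as given, whereas the proof in \cite{HGS25} first applies an affine static feedback. That variant is covered as well. An invertible feedback changes neither $R$ nor $d$, so the theorem can be applied to the modified system.
\end{rem}
\smallskip
\begin{rem}\label{rem:degrees}
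The known relations \cite{GKS20} between $R$, $d$, and the relative degrees $\rho_j$ of an $x$-flat output come out as by-products. By Theorem~\ref{thm:main}, $y^j_{[r_j]}$ is not a function of $x_e$, so equality holds in \eqref{eq:count}. Summing over $j$ gives $d=n-\rho_1-\rho_2\leq n-2$.
\end{rem}
\smallskip

Several ingredients have precedents. Passing between a flat system and its integrator chains is the viewpoint of \cite{FLMR99}. The identity \eqref{eq:lead} is classical and is also used in \cite{GKS20}. The conclusion of Lemma~\ref{lem:count} is contained in \cite[Thm.~3]{GKS20}. There it is reached by following the dimensions of a sequence of codistributions, proving that the decoupling matrix has rank one, and determining the order at which the second input first appears. Derivatives of the flat output serve as the leading coordinates in \cite{GKS24}, and the coordinates \eqref{eq:trafo} are adapted to the codistributions considered in \cite[App.~B]{HGS25}.

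The simplification comes from two observations. Only the inequality \eqref{eq:count} is needed, and it follows from a count for each component of $y$ separately. After that, the triangular structure can be read off from \eqref{eq:brun}, and no question of integrability arises.

\section{Examples}\label{sec:ex}
We begin with a flat output that is not compatible with the GTF before prolongation.
\smallskip
\begin{exa}\label{ex:five}
The system
\begin{equation*}
\begin{aligned}
    \dot{x}^1&=u^1, & \dot{x}^2&=x^3+x^4u^1, & \dot{x}^3&=-x^5u^1,\\
    \dot{x}^4&=x^5, & \dot{x}^5&=u^2
\end{aligned}
\end{equation*}
belongs to a family from \cite{NGR22} that is discussed in \cite{GKS24,HGS25}. For $y=(x^1,x^2)$ we find
\begin{equation*}
\begin{aligned}
    y^2_{[2]}&=x^4u^1_{[1]},\qquad
    y^2_{[3]}=x^5u^1_{[1]}+x^4u^1_{[2]},\\
    y^2_{[4]}&=u^2u^1_{[1]}+2x^5u^1_{[2]}+x^4u^1_{[3]}.
\end{aligned}
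\end{equation*}
Where $x^4u^1_{[1]}\neq0$, the pair $y$ is a flat output with $R=(4,4)$ and $d=3$. Formula \eqref{eq:trafo} gives
\begin{equation*}
    z=(x^1,\,u^1_{[0,2]},\,y^2_{[0,3]},\,u^2_{[0,2]}),\qquad v=u_{[3]}.
\end{equation*}
Ten of the eleven equations are integrators, and the remaining one is
\begin{equation*}
    \dot{z}^8=z^3z^9+\frac{2z^4(z^3z^8-z^4z^7)}{(z^3)^2}+\frac{z^7}{z^3}\,v^1.
\end{equation*}
\end{exa}
\smallskip

The second example illustrates Theorem~\ref{thm:general}.
\smallskip
\begin{exa}
The well-known system
\begin{equation*}
    \dot{x}^1=u^1,\qquad \dot{x}^2=u^2,\qquad \dot{x}^3=u^1u^2
\end{equation*}
is not control-affine. Where $x^2u^1_{[1]}\neq0$, it has the flat output $y=(x^1,x^3-x^2u^1)$ with $R=(3,2)$ and $d=2$. Here
\begin{equation*}
    z=(x^1,\,u^1,\,u^1_{[1]},\,x^3-x^2u^1,\,-x^2u^1_{[1]},\,u^2,\,u^2_{[1]})
\end{equation*}
and $v=u_{[2]}$. The only equation that is not an integrator is
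\begin{equation*}
    \dot{z}^5=-z^3z^6+\frac{z^5}{z^3}\,v^1.
\end{equation*}
\end{exa}

\section{Conclusion}
We have derived the prolongation theorem of \cite{HGS25} from one dimension count and an explicit change of coordinates. Near generic points, the same coordinates apply to every flat output of a two-input system without redundant inputs. We do not claim that $d$ prolongations are necessary: for Example~\ref{ex:five}, one suffices to reach a GTF \cite{HGS25}. Our construction also presupposes a flat output, and so does not address the problem of recognizing the GTF when none is known.

\appendices

\section{}\label{app:main}
\emph{Proof of Theorem~\ref{thm:main}:} The tuple $z$ in \eqref{eq:trafo} has $\#R+d=N$ components, as does $x_e$. By Lemma~\ref{lem:count}, $z$ is a function of $x_e$. Hence $v$ is a function of $(x_e,u_{[d]})$.

If $d=0$, then $(z,v)$ consists of the $n+2$ independent functions $y_{[0,R]}$. The transformation is therefore invertible, and it yields \eqref{eq:brun}. Now let $d\geq1$, so that $z^{s+1}=u^2$ and $v=(y^1_{[r_1]},u^2_{[d]})$.

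\smallskip
\emph{1) Invertibility.} Apply Lemma~\ref{lem:exchange} to the system \eqref{eq:brun}, with $\xi=y_{[0,R-1]}$, $w=y_{[R]}$, and $h=F^2_u$. It shows that
\begin{equation*}
    y_{[0,R-1]},\quad y^1_{[r_1,\,r_1+d]},\quad u^2_{[0,d]}
\end{equation*}
are independent. This list contains $z$ and $v$. Thus $x_e\mapsto z$ and $(x_e,u_{[d]})\mapsto(z,v)$ are local diffeomorphisms.

\smallskip
\emph{2) The equations.} All equations of \eqref{eq:normal} hold by the definition of $z$ and $v$, except the one for $\dot{z}^s=y^2_{[r_2]}$. Solving $u^2=F^2_u(y_{[0,R]})$ for $y^2_{[r_2]}$ gives
\begin{equation*}
    \dot{z}^s=G(z^1,\ldots,z^{s+1},v^1),
\end{equation*}
where $\partial_{z^{s+1}}G$ is the reciprocal of $\partial_{y^2_{[r_2]}}F^2_u$ and hence nonzero. The prolongation \eqref{eq:prol} is control-affine, so for fixed $x_e$ both $\dot{z}$ and $v$ are affine in $u_{[d]}$. By Step~1, the affine map $u_{[d]}\mapsto v$ is invertible. Therefore $\dot{z}$ is affine in $v$, which means that $G=a+bv^1$ with functions $a,b$ of $z^1,\ldots,z^{s+1}$.

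\smallskip
\emph{3) The coefficient $b$.} By Step~1, the functions $x_e,y^1_{[r_1]}$ are independent. In view of \eqref{eq:top}, Step~1 also applies with $y^1$ and $y^2$ interchanged. This may require renumbering the inputs, which merely permutes the components of $x_e$. Hence $x_e,y^2_{[r_2]}$ are independent, too. Since $\D y^2_{[r_2]}=b\,\D v^1$ modulo $\operatorname{span}\{\D z\}=\operatorname{span}\{\D x_e\}$, we obtain $b\neq0$.

\smallskip
Finally, \eqref{eq:normal} is \eqref{eq:gtf} with $(k_1,k_2)=R$, $(a^s,b^s)=(a,b)$, and $(a^l,b^l)=(z^{l+1},0)$ for $s<l<N$. Both regularity conditions hold, and $y=(z^1,z^{k_1+1})$. \hfill$\blacksquare$

\section{}\label{app:general}
\emph{Proof of Theorem~\ref{thm:general}:} Appendix~\ref{app:main} does not use that the original system is control-affine, and it uses $x$-flatness only through Lemma~\ref{lem:count}. It therefore suffices to establish the two conclusions of that lemma.

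Suppose that $r_2=0$. Then $x$ and $\dot{x}$ are functions of $y^1$ and its derivatives alone. The same is true of $u$, because $\operatorname{rank}(\partial_uf)=2$ makes $u$ a function of $(x,\dot{x})$. This contradicts \eqref{eq:top}. Hence $r_2\geq1$, and likewise $r_1\geq1$.

Next, put $p=\nu+1$. Then $y$ is an $x$-flat output of the $p$-fold prolongation, which has $n+2p$ states. By \eqref{eq:top} and by \eqref{eq:lead} for the system \eqref{eq:brun}, the corresponding multi-index is $R+p$. The differential difference is thus again $d$, an invariance also noted in \cite{GKS23}. Lemma~\ref{lem:count}, applied to this prolongation, shows that all of $y_{[0,R+p-1]}$ are functions of $(x,u_{[0,p+d-1]})$.

Suppose that a member $h$ of $y_{[0,R-1]}$ depends on some $u_{[\beta]}$ with $\beta\geq d$, and take $\beta$ maximal. By \eqref{eq:lead} for the $\beta$-fold prolongation, $h_{[p]}$ depends on $u_{[\beta+p]}$. This is impossible, since $h_{[p]}$ belongs to $y_{[0,R+p-1]}$ and $\beta+p\geq p+d$. Hence all of $y_{[0,R-1]}$ are functions of $x_e$. \hfill$\blacksquare$

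\end{document}
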